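# Identification of the Multivariate Fractional Brownian Motion in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $p$-variate fractional Brownian motion has $p(p+1)$ Hurst, scale, correlation and asymmetry parameters. Their estimation by discrete filtering has been studied for fixed $p$. We find the exact order of the error of the Gaussian approximation as a function of $p$ and of the sample size $n$. In total variation, over well-conditioned models, it is $\sqrt{p^3/n}$. Over rectangles it is $\sqrt{\log^3p/n}$, with no assumption on the dependence between the components. Both bounds come with matching lower bounds, and both cover the critical case $H_i+H_j=1$.

## 1 Introduction, main results

Brain recordings, traffic measurements and panels of volatilities consist of many correlated signals, each with its own scaling exponent. The multivariate fractional Brownian motion (mfBm) is a basic Gaussian model for such data [2, 10]. With a hundred components it has more than ten thousand parameters, often more than there are sampling times.

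Amblard and Coeurjolly [1] identify the mfBm from the empirical covariances of filtered versions of one sample path. Their main result is a central limit theorem for fixed $p$ and $H_i+H_j\ne1$, without an error bound. Bibinger, Yu and Zhang [4] recently obtained limit theorems for simpler moment estimators. They also work in fixed dimension with $H_i+H_j\neq 1$. Neither result tells how large $p$ may be.

We answer this question for the filtering estimators, and the answer depends on the events considered.

- For all Borel sets, the central limit theorem holds uniformly over well-conditioned models if and only if $p^3=o(n)$.
- For rectangles, which govern simultaneous inference, it holds uniformly over *all* dependence structures if and only if $\log^3p=o(n)$.

In both cases we determine the worst-case error up to constants. The second result allows singular models, and coordinates whose asymptotic variance is arbitrarily small. This is possible because of aliasing: once any four components of a sampled mfBm are decorrelated at lag zero, their spectrum is nondegenerate, uniformly in the parameters.

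Both thresholds have precedents for independent observations. The threshold $p^3\asymp n$ was found for Wishart matrices in [6, 14]; see [5] for an anisotropic version and [18] for Wasserstein bounds under separable correlations. The rate $\sqrt{\log^3p/n}$ for bounded independent summands is proved in [3] under an eigenvalue condition and in [7] without it; see also [15]. Gaussian approximation for the largest error of a long-memory sample covariance matrix is studied in [19]. Closest to our treatment of rectangles is the Stein kernel bound of Fang, Koike, Liu and Zhao [12, Theorem 1.2], which extends [11]. It would handle the linear part of our estimators with an extra factor $\log n$. Here the covariance is not separable, the estimators are nonlinear, and no logarithm is lost.

Section 2 describes the model and the effect of aliasing. Section 3 defines the estimators, Section 4 states the convergence results, and Section 5 gives examples. All proofs are in Section 6.

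## 2 Multivariate fBm, filters

We write $|\cdot|$ for Euclidean and Hilbert–Schmidt norms, $|\cdot|_\infty$ for the maximum norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_r$ for the $L^r$ norm.

### 2.1 The model

The mfBm is the centered Gaussian process $x$ with
$$\mathbb E[x_i(u)x_j(t)]=\tfrac12\sigma_i\sigma_j\{w_{ij}(-u)+w_{ij}(t)-w_{ij}(t-u)\},$$
where, with $s=H_i+H_j$,
$$w_{ij}(h)=\rho_{ij}|h|^s+\nu_{ij}e_s(h),\qquad e_s(h)=h\,\frac{|h|^{s-1}-1}{s-1},\qquad e_1(h)=h\log|h|,$$
and $e_s(0)=0$. The matrix $\rho$ is symmetric with unit diagonal, and $\nu$ is antisymmetric. In terms of the asymmetry parameter of [1], $\nu_{ij}=(1-s)\eta_{ij}$ if $s\ne1$ and $\nu_{ij}=\eta_{ij}$ if $s=1$. This parametrization is smooth across $s=1$.

By [2, 10], the process exists if and only if the Hermitian matrix
$$Q_{ij}=\Gamma(s+1)\Big(\rho_{ij}\sin\frac{\pi s}2+\mathbf i\,\nu_{ij}\frac{\cos(\pi s/2)}{1-s}\Big)$$
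is positive semidefinite, and then
$$\mathbb E[x(t)x(u)^\top]=\frac1{2\pi}\int_{\mathbb R}(e^{\mathbf it\omega}-1)(e^{-\mathbf iu\omega}-1)\,D(\omega)Q^{\operatorname{sign}\omega}D(\omega)\,d\omega. \tag{1}$$
Here $Q^+=Q$, $Q^-=\bar Q$ and $D(\omega)=\operatorname{diag}(\sigma_i|\omega|^{-H_i-1/2})$.

Let $\theta=(H,\sigma^2,\rho,\nu)\in\mathbb R^{p(p+1)}$ and fix $\delta\in(0,1/2]$. We consider the classes
$$\Theta_p=\{\theta:\ H\in[\delta,1-\delta]^p,\ Q\ge0\},\qquad \Theta_p^\circ=\{\theta\in\Theta_p:\ \delta I\le Q\le\delta^{-1}I\}.$$

### 2.2 Discrete filtering and aliasing

Fix a real filter $a(z)=\sum_{k=0}^\ell a_kz^k$ with $a_0a_\ell\ne0$ and at least two vanishing moments, so that $(1-z)^2$ divides $a$. Fix a finite set $\mathcal M$ of at least two positive integers, and $m_0\in\mathcal M$. Put $x^m(t)=\sum_ka_kx(t-mk)$. Throughout, $c$, $C$, $n_0$ and the constants implied by $\asymp$ and $O(\cdot)$ depend only on $a$, $\mathcal M$ and $\delta$.

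For a real matrix $W$, call $z=Wx$ *regular* if the spectral density matrix $f$ of its second differences is $C^1$ and
$$c\lambda^4I\le f(\lambda)\le CI,\qquad\|f'(\lambda)\|\le C\qquad(|\lambda|\le\pi).$$

**Proposition 1.** *(i) Let $\theta\in\Theta_p$ and let $x_J$ consist of at most four components. If $z=Wx_J$ and $\operatorname{Cov}(z^{m_0}(0))=I$, then $z$ is regular. If $v^\top x_J^{m_0}(0)=0$ a.s., then the second differences of $v^\top x_J$ vanish.*

*(ii) If $\theta\in\Theta_p^\circ$ and all $\sigma_i=1$, then $x$ is regular.*

Note that (i) puts no bound on $W$.

## 3 Estimation method

### 3.1 Basic identities

We observe $x(1),\dots,x(n)$ and form
$$C^m_{ij}(h)=\frac1{n-m\ell-h}\sum_{t=m\ell+1}^{n-h}x_i^m(t)x_j^m(t+h).$$
Write $C^m_{ij}=C^m_{ij}(0)$ and $C^-_{ij}=\frac12\{C^{m_0}_{ij}(m_0\ell)-C^{m_0}_{ji}(m_0\ell)\}$. The family $\mathbf C=\mathbf C(x)=((C^m)_{m\in\mathcal M},C^-)$ lies in the Euclidean space $\mathcal E_p$ whose elements consist of $|\mathcal M|$ symmetric matrices and one antisymmetric matrix. Let $\gamma=\mathbb E\mathbf C$.

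Since $e_s$ is odd and $e_s(mh)=m^se_s(h)+he_s(m)$, we have
$$\mathbb EC^m_{ij}=m^s\sigma_i\sigma_j\rho_{ij}\pi(s),\qquad \mathbb EC^-_{ij}=m_0^s\sigma_i\sigma_j\nu_{ij}\psi(s), \tag{2}$$
where
$$\pi(s)=-\tfrac12\sum_{k,l}a_ka_l|k-l|^s>0,\qquad\psi(s)=-\tfrac12\sum_{k,l}a_ka_le_s(\ell+k-l).$$
We assume that $\psi$ has no zero in $(0,2)$. The Gamma integral for $s<1$, followed by analytic continuation, gives
$$\psi(s)=-\frac{s}{2\Gamma(2-s)}\int_0^\infty e^{-u\ell}a(e^u)a(e^{-u})u^{-1-s}\,du.$$
So the assumption holds whenever $1$ is the only positive root of $a$. This covers the difference filters and the four-coefficient Daubechies filter used in [1].

### 3.2 The estimators

Let $\bar L$ be the mean of $\log m$ over $\mathcal M$, and let $\breve L_m=\log m-\bar L$. Define
$$\hat H_i=\frac{\sum_m\breve L_m\log C_{ii}^m}{2\sum_m\breve L_m^2},\qquad \hat\sigma_i^2=\frac{e^{-2\hat H_i\bar L}\prod_m(C^m_{ii})^{1/|\mathcal M|}}{\pi(2\hat H_i)},$$
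$$\big(\hat\rho_{ij},\hat\nu_{ij}\big)=\sqrt{\frac{\pi(2\hat H_i)\pi(2\hat H_j)}{C^{m_0}_{ii}C^{m_0}_{jj}}}\ \Big(\frac{C^{m_0}_{ij}}{\pi(\hat H_i+\hat H_j)},\ \frac{C^-_{ij}}{\psi(\hat H_i+\hat H_j)}\Big).$$
A coordinate is set to $0$ if its formula is undefined or involves some $\hat H_i\notin(0,1)$. Thus $\hat\theta=g(\mathbf C)$, and (2) gives $g(\gamma)=\theta$.

The first two estimators go back to [8] and are those recommended in [1], with weights $w_c=w_d=0$. The last two are the one-scale estimators of [1], renormalized for $\nu$. Section 5.2 explains why we avoid geometric means across scales.

## 4 Convergence analysis

We begin with almost sure convergence. The estimators are scale equivariant, so normalizing the $\sigma_i$ loses nothing.

**Proposition 2.** *Let $\theta\in\Theta_p$ with all $\sigma_i=1$. If $t\ge1$ and $t+\log p\le cn$, then*
$$\mathbb P\Big(|\hat\theta-\theta|_\infty>C\sqrt{(t+\log p)/n}\Big)\le e^{-t}.$$
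*In particular, $|\hat\theta-\theta|_\infty\to0$ almost surely along any sequence of such models with $\log p=o(n)$.*

Let $Z_\theta$ be the centered Gaussian vector given by the delta method, with covariance $\lim_nn\operatorname{Cov}(\nabla g(\gamma)\mathbf C)$. This limit is made explicit in (4). Let $d_{TV}$ be the total variation distance. Let $d_R$ be the largest difference of probabilities over products of intervals.

**Theorem 3.** *For all $p\ge2$ and $n\ge n_0$,*
$$\text{(i)}\qquad\sup_{\theta\in\Theta_p^\circ}d_{TV}\big(\sqrt n(\hat\theta-\theta),Z_\theta\big)\asymp\min\Big\{1,\sqrt{\frac{p^3}n}\Big\},$$
$$\text{(ii)}\qquad\sup_{\theta\in\Theta_p}d_R\big(\sqrt n(\hat\theta-\theta),Z_\theta\big)\asymp\min\Big\{1,\sqrt{\frac{\log^3p}n}\Big\}.$$

For fixed $p$, part (ii) gives the central limit theorem with error $O(n^{-1/2})$ at every admissible parameter. This includes $H_i+H_j=1$, vanishing $\rho_{ij}$ or $\nu_{ij}$, and singular $Q$.

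For pairs with $|H_i+H_j-1|\ge\delta$, one may estimate $\eta_{ij}$ instead of $\nu_{ij}$. This replaces $\psi(s)$ by $(1-s)\psi(s)$ and changes nothing in the proofs. The theorem concerns the accuracy of the Gaussian approximation and makes no claim of efficiency.

## 5 Examples

### 5.1 High dimensional models

Take any $H\in[\delta,1-\delta]^p$ and $Q=vv^*$, where $|v_i|^2=\Gamma(2H_i+1)\sin\pi H_i$. The components are then fully coherent, and for large $p$ some pairs are almost perfectly correlated. Theorem 3(ii) applies with the same constant as for independent components.

The network example of [1] has $p=100$ and $n=8192$, so $\log^3p/n\approx0.012$ and $p^3/n\approx122$. Our constants are not explicit. These values nevertheless suggest that the Gaussian limit is usable there for simultaneous intervals, but not for arbitrary functions of the estimated correlation matrix.

### 5.2 Geometric means

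The default estimator of $|\rho_{ij}|$ in [1] uses the geometric mean of the $|C^m_{ij}|$. Suppose that $\rho_{ij}=0$. By Lemma 4 below, $(\sqrt nC^m_{ij})_m$ has a nondegenerate Gaussian limit $(N_m)_m$. Hence $\sqrt n$ times that estimator converges in law to a positive multiple of $\prod_m|N_m|^{1/|\mathcal M|}$.

This variable has an integrable reciprocal, whereas the modulus of a centered normal variable does not. So Proposition 4(ii) of [1] fails for that estimator at $\rho_{ij}=0$, and no uniform result is possible for it.

## 6 Proofs

The observations are linear functions of a standard Gaussian vector $\xi$. For symmetric $A$, put $F(A)=\xi^\top A\xi-\operatorname{tr}A$, which has variance $2|A|^2$.

For a vector field $u$, put $\nabla^*u=\langle\xi,u\rangle-\operatorname{div}u$. We use the standard relations $\mathbb E\langle u,\nabla h\rangle=\mathbb E[h\nabla^*u]$ and $\mathbb E(\nabla^*u)^2\le\mathbb E|u|^2+\mathbb E|\nabla u|^2$.

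For a function $w$, put $w^\sharp(\xi)=\sup_{|y|\le1}w(\xi+y)$. We have $|F(A)|^\sharp\le|F(A)|+2|A\xi|+\|A\|$. The Hanson–Wright inequality, Gaussian concentration and a union bound therefore give, for $t\geq1$ and with probability at least $1-e^{-t}$,
$$\max_{j\le d}|F(A_j)|^\sharp\le C\sqrt{t+\log d}\,\max_j|A_j|+C(t+\log d)\max_j\|A_j\|. \tag{3}$$
Integrating gives the corresponding bounds on moments of any fixed order.

### 6.1 Proof of Proposition 1

(i) Take $J=\{1,\dots,r\}$ and $v\in\mathbb C^r$. Let $f$ be the spectral density of the second differences of $x_J$. By (1),
$$v^*f(\lambda)v=|1-e^{\mathbf i\lambda}|^4\sum_{k\in\mathbb Z}\phi(\lambda+2\pi k),\qquad\phi(\omega)=|\omega|^{-1}\big|E_{\operatorname{sign}\omega}(\log|\omega|)\big|^2,$$
where $E_\pm(u)=(Q_J^\pm/2\pi)^{1/2}(\sigma_iv_ie^{-H_iu})_{i\le r}$.

Let $N_k(u)$ be the divided difference of $H\mapsto e^{-Hu}$ at $H_1,\dots,H_k$. It equals $(-u)^{k-1}\int e^{-u\sum t_iH_i}dt$, the integral being over the standard simplex. In particular, it is continuous in the $H_i$ even where they coincide. Newton's interpolation formula gives $E_\pm=\sum_kb_k^\pm N_k$ for some vectors $b^\pm_k$. Put $b^2=\sum_{k,\pm}|b_k^\pm|^2$.

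The integral formula shows that
$$\phi(\omega)+|\omega\phi'(\omega)|\le Cb^2\max(|\omega|^{-1-\delta},|\omega|^{-3+\delta}).$$
Hence $f$ is $C^1$ and $v^*fv+|v^*f'v|\le Cb^2$.

For the lower bound, the $N_k$ are linearly independent, because $N_k$ vanishes to order exactly $k-1$ at $0$. They solve $\prod_i(\partial_u+H_i)N=0$. By Rolle's theorem, a nonzero real solution of this equation has at most $r-1$ zeros. So the matrices $\big(N_k(\log(2\pi l\pm\lambda))\big)_{1\le k,l\le r}$ are invertible. By compactness in $(H,\lambda)$, their inverses are bounded. Keeping only the aliased terms $1\le|k|\le r$, we obtain $v^*f(\lambda)v\ge c\lambda^4b^2$.

Now put $\alpha_m(\lambda)=|a(e^{\mathbf im\lambda})|^2/|1-e^{\mathbf i\lambda}|^4$, a nonnegative trigonometric polynomial of degree $m\ell-2$. The covariance of $x_J^{m_0}(0)$ is $S=\int\alpha_{m_0}f$. Therefore $v^*Sv\asymp b^2$, and both assertions follow.

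(ii) Here $\phi(\omega)\asymp\sum_i|v_i|^2|\omega|^{-2H_i-1}$, and $|\omega\phi'(\omega)|$ is at most a constant times this sum. The preceding bounds hold with $b=|v|$. ∎

### 6.2 Linearization and proof of Proposition 2

**Lemma 4.** *Let $z$ be regular of dimension $r$. For $K\in\mathcal E_r$, write $\sqrt n\langle K,\mathbf C(z)-\mathbb E\mathbf C(z)\rangle=F(A(K))$. Then, with constants independent of $r$:*

*(a) $\|A(K)\|\le C|K|/\sqrt n$.*

*(b) For every vector $w$, the map $K\mapsto A(K)w$ has Hilbert–Schmidt norm at most $C|w|\sqrt{r/n}$.*

*(c) The limit $v(K)=\lim_n2|A(K)|^2$ exists, $v(K)\asymp|K|^2$, and $\big|2|A(K)|^2-v(K)\big|\le C|K|^2/\sqrt n$.*

*Proof.* The matrix $A(K)$ is the symmetric part of a sum of $|\mathcal M|+1$ matrices $n^{-1/2}R^\top(I\otimes K')R'$. Here $K'$ is a block of $K$, and $R\xi$, $R'\xi$ are stacks of consecutive values of some $z^m$, up to bounded factors. As $f\le CI$, we have $\|R\|,\|R'\|\le C$, which gives (a). The map $K'\mapsto(I\otimes K')w$ on all $r\times r$ matrices has Hilbert–Schmidt norm $\sqrt r|w|$, which gives (b).

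As $\|f'\|\le C$, the cross-covariance matrices of the $z^m$ at lag $h$ have operator norm at most $C/(1+|h|)$. By Isserlis' formula, $2|A(K)|^2$ is a sum of boundedly many terms
$$(1+O(1/n))\sum_h\frac{N_n(h)}n\,\varrho(h).$$
Here $\varrho$ does not depend on $n$ and $|\varrho(h)|\le C|K|^2/(1+h^2)$. The number $N_n(h)$ of pairs of times at lag $h$ satisfies $|N_n(h)-n|\le\min(n,C+|h|)$. So the limit exists, and the error is $O(|K|^2\log n/n)$. Parseval's identity gives
$$v(K)=4\pi\int_{-\pi}^\pi|f^{1/2}G_Kf^{1/2}|^2d\lambda,\qquad G_K=\sum_m\alpha_mK^m+\mathbf i\sin(m_0\ell\lambda)\,\alpha_{m_0}K^-. \tag{4}$$
This lies between $c\int\lambda^8|G_K|^2$ and $C\int|G_K|^2$. The $\alpha_m$ have distinct degrees and are thus linearly independent. Arguing entry by entry, both integrals are $\asymp|K|^2$. ∎

In the rest of this subsection, normalize $\mathbb EC^{m_0}_{ii}=1$, so that $\sigma_i\asymp1$. If $|\mathbb EC^{m_0}_{ij}|=1$, Proposition 1 gives $x_i^m=\pm x_j^m$ for all $m$. Then $\hat\rho_{ij}=\rho_{ij}$ and $\hat\nu_{ij}=\nu_{ij}$ as soon as $\hat H_i\in(0,1)$, and the corresponding coordinates of $Z_\theta$ vanish. We call such coordinates *trivial*.

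**Lemma 5.** *Let $\theta\in\Theta_p$. Each nontrivial coordinate can be written $\hat\theta_k=g_k(\mathbf C(z_k))$, where $z_k$ is regular and built from at most two components. With $\gamma_k=\mathbb E\mathbf C(z_k)$, we have $0<|\nabla g_k(\gamma_k)|\le C$, and*
$$|\nabla^2g_k|\le C|\nabla g_k(\gamma_k)|$$
*on the ball of radius $c$ around $\gamma_k$.*

*Proof.* For $\hat H_i$ and $\hat\sigma_i^2$, take $z_k=x_i$. The derivatives are bounded by compactness. The gradients are bounded below, because $\breve L\ne0$ and $\hat\sigma_i^2$ is homogeneous of degree one.

For a pair, change the sign of $x_j$ if necessary so that $r=\mathbb EC_{ij}^{m_0}\in[0,1)$. Write
$$x_i=\sqrt\beta\,(U+\kappa V),\qquad x_j=\sqrt\beta\,(U-\kappa V),\qquad\beta=\frac{1+r}2,\quad\kappa^2=\frac{1-r}{1+r}.$$
Then $z_k=(U,V)$ is regular by Proposition 1, and $|\gamma_k|\le C$. Put $P_m=C^m_{UU}$, $P'_m=C^m_{VV}$ and $X_m=C^m_{UV}$. We have
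$$C^m_{ii},\,C^m_{jj}=\beta(P_m+\kappa^2P_m'\pm2\kappa X_m),\qquad C^m_{ij}=\beta(P_m-\kappa^2P'_m),\qquad C^-_{ij}=-2\beta\kappa C^-_{UV}. \tag{5}$$
Hence
$$\hat\nu_{ij}=\kappa C^-_{UV}\Psi_1(P,\kappa^2P',\kappa X),\qquad\hat\rho_{ij}=\Psi_2(P,\kappa^2P',\kappa X).$$
On a ball of fixed radius around the mean of their argument, $\Psi_1$ and $\Psi_2$ have bounded derivatives up to order four, and $|\Psi_1|\asymp1$. So $\hat\nu_{ij}$ has gradient $\asymp\kappa$ and Hessian $O(\kappa)$.

For $\hat\rho_{ij}$, move $(P_{m_0},P'_{m_0})$ in the direction $(\kappa^2,-1)$. This fixes all empirical variances and changes $C^{m_0}_{ij}$ at rate $2\beta\kappa^2$. So the gradient is at least $c\kappa^2$.

It remains to show that the Hessian is $O(\kappa^2)$, and only small $\kappa$ needs attention. In that case the segment from $(P,0,0)$ to $(P,\kappa^2P',\kappa X)$ stays in the ball. The function $\Psi_2$ is even in its third argument, and $\Psi_2(P,0,0)=1$. At $(P,\kappa^2P',\kappa X)$ we therefore have $\partial_{11}\Psi_2=O(\kappa^2)$ and $\partial_{13}\Psi_2=O(\kappa)$. The chain rule multiplies the latter by $\kappa$, and all remaining second derivatives by at most $\kappa^2$. ∎

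Put
$$Y=\max_k\sqrt n\,|\mathbf C(z_k)-\gamma_k|.$$
On $\{Y\le c\sqrt n\}$, all $\hat H_i$ lie in $(0,1)$ and $|\hat\theta-\theta|_\infty\le CY/\sqrt n$. The inequality in Proposition 2 follows from Lemma 4 and (3). Almost sure convergence follows by taking $t=2\log n$. ∎

### 6.3 Proof of Theorem 3(i): upper bound

The first lemma combines the Malliavin–Stein method [17] with a localized integration by parts. What matters is that its constant is absolute.

**Lemma 6.** *If $F=(F(A_j))_{j\le d}$ has covariance $I$, then*
$$d_{TV}(F,\mathcal N(0,I))^2\le Cd\,\Big\|\sum_jA_j^2\Big\|.$$

*Proof.* Let $\tau_{jk}=2\langle A_j\xi,A_k\xi\rangle$ and $M=\tau-I$, so that $M_{jk}=F(A_jA_k+A_kA_j)$. Since $\sum_j|A_j|^2=d/2$,
$$\Delta^2:=\mathbb E|M|^2\le8\operatorname{tr}\Big[\Big(\sum_jA_j^2\Big)^2\Big]\le4d\Big\|\sum_jA_j^2\Big\|,\qquad\mathbb E|\nabla M|^2=2\Delta^2.$$

Let $h$ be smooth and compactly supported with $|h|\le1$, and let $\bar h$ be its standard Gaussian mean. With $P_t$ the Ornstein–Uhlenbeck semigroup, the field $\Psi=-\int_0^\infty\nabla P_th\,dt$ satisfies
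$$\operatorname{div}\Psi(y)-\langle y,\Psi(y)\rangle=h(y)-\bar h,\qquad|\Psi|\le\pi/2.$$

Let $\chi=\chi_0(|M|^2)$, where $\chi_0$ is a fixed smooth cutoff equal to $1$ on $[0,1/8]$ and to $0$ beyond $1/4$. Put $B=\chi(\tau^{-1}-I)$ and $u_j=\sum_kB_{jk}A_k\xi$. Then $\langle u_j+\chi A_j\xi,\nabla F_l\rangle=\chi\mathbf 1_{j=l}$ and $\nabla^*(A_j\xi)=F_j$. Integration by parts gives
$$\mathbb E[\chi(h(F)-\bar h)]=\sum_j\mathbb E\big[\Psi_j(F)\big(\nabla^*u_j-\langle\nabla\chi,A_j\xi\rangle\big)\big].$$
On the support of $\chi$ we have $I/2\le\tau\le3I/2$. Thus $|B|\le2|M|$ and $|\nabla B|+|\nabla\chi|\le C|\nabla M|$. The Gram matrices of $(A_k)$ and of $(A_k\xi)$ are $I/2$ and $\tau/2$, so
$$\sum_j\big(|u_j|^2+|\nabla u_j|^2+\langle\nabla\chi,A_j\xi\rangle^2\big)\le C(|M|^2+|\nabla M|^2).$$
By Cauchy–Schwarz, $|\mathbb E[\chi(h(F)-\bar h)]|\le C\Delta$. Finally, $\mathbb E(1-\chi)\le\sqrt8\,\Delta$. ∎

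The second lemma is a classical consequence of the change of variables formula.

**Lemma 7.** *If $\zeta$ is standard Gaussian and $r$ is $\frac12$-Lipschitz, then*
$$d_{TV}(\zeta+r(\zeta),\zeta)^2\le\mathbb E|r(\zeta)|^2+\mathbb E|\nabla r(\zeta)|^2.$$

*Proof.* The map $\mathrm{id}+r$ is a bi-Lipschitz bijection. The relative entropy of $\zeta+r(\zeta)$ with respect to $\zeta$ is therefore $\mathbb E[\frac12|r|^2+\operatorname{tr}\nabla r-\log\det(I+\nabla r)]$. For $\|B\|\le1/2$, the power series gives $|\operatorname{tr}B-\log\det(I+B)|\le|B|^2$. Apply Pinsker's inequality. ∎

Now let $\theta\in\Theta_p^\circ$, with all $\sigma_i=1$.

*The empirical moments.* Apply Lemma 4 to $z=x$. The covariance $\Sigma_n$ of $\sqrt n(\mathbf C-\gamma)$ and its limit $\Sigma_\infty$ lie between $cI$ and $CI$, and $\|\Sigma_n-\Sigma_\infty\|\le C/\sqrt n$.

Take a $\Sigma_n$-orthonormal basis $(K_j)$ of $\mathcal E_p$. It has at most $Cp^2$ elements, and $\|\sum_jA(K_j)^2\|\le Cp/n$ by Lemma 4(b). Lemma 6 applies. By Lemma 7 with a linear map, replacing $\Sigma_n$ by $\Sigma_\infty$ costs at most $Cp/\sqrt n$. Thus
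$$d_{TV}\big(\sqrt n(\mathbf C-\gamma),\mathcal G\big)\le C\sqrt{p^3/n},\qquad\mathcal G=\Sigma_\infty^{1/2}\zeta. \tag{6}$$

*The nonlinear map.* Let $J=\nabla g(\gamma)$, and let $J^+$ be the derivative of the map $\theta\mapsto\gamma$ given by (2). Then $JJ^+=I$. The derivatives of the off-diagonal $(i,j)$ entries of $\gamma$ with respect to $H$ and $\sigma^2$ are $O(|\rho_{ij}|+|\nu_{ij}|)=O(|Q_{ij}|)$. Since $\sum_j|Q_{ij}|^2\le\delta^{-2}$, it follows that $\|J^+\|\le C$.

Put $R(y)=\sqrt n\,(g(\gamma+y/\sqrt n)-\theta)-Jy$. Each $R_k$ depends on a block $y_{[k]}$ of boundedly many entries, and each entry belongs to at most $Cp$ blocks. For $|y|\le c\sqrt n$, Taylor's formula gives
$$|R(y)|^2\le\frac Cn\sum_k|y_{[k]}|^4,\qquad|\nabla R(y)|^2\le\frac{Cp}n|y|^2.$$
Let $\Pi$ be the projection onto the centered ball of radius $c_1\sqrt{n/p}$, and put $r(\zeta)=\Sigma_\infty^{-1/2}J^+R(\Pi\mathcal G)$. For $c_1$ small, $r$ is $\frac12$-Lipschitz. Moreover $\mathbb E|r|^2+\mathbb E|\nabla r|^2\le Cp^3/n$.

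By Markov's inequality, $\Pi\mathcal G=\mathcal G$ outside an event of probability at most $Cp^3/n$. When this holds,
$$\sqrt n\,\big(g(\gamma+\mathcal G/\sqrt n)-\theta\big)=J\Sigma_\infty^{1/2}(\zeta+r(\zeta)).$$
Since $J\Sigma_\infty^{1/2}\zeta$ has the law of $Z_\theta$, Lemma 7 and (6) complete the proof. ∎

### 6.4 Proof of Theorem 3(ii): upper bound

Nazarov [16] bounded the Gaussian perimeter of a polytope using the disjointness of the normal prisms over its faces. The argument was extended to faces of higher codimension in [12]. We need a weighted version for curved faces, in the spirit of Federer's sets of positive reach [13].

Let $h(y)=\mathbb P(y_j<b_j+U_j\text{ for all }j\le d)$, where the $U_j$ are independent with a smooth density supported in a small interval $(0,\varsigma)$. As $\varsigma\to0$, $h$ tends pointwise to $\mathbf 1\{y\le b\}$. The bounds below do not depend on $b$ or $\varsigma$.

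**Lemma 8.** *Let $G_1,\dots,G_d$ be polynomials of degree at most two in a standard Gaussian vector $\omega$, with $|\nabla^2G_j|\le2$. Put*
$$\Gamma_{jk}=\langle\nabla G_j,\nabla G_k\rangle,\qquad\Lambda=8+2\max_j\big(|\nabla G_j|+|\nabla^*\nabla G_j|\big).$$
*For a set $J$ of indices, let $\Gamma_J$ be the principal submatrix and $\partial_J=\prod_{j\in J}\partial_j$. For $k\in\{1,2\}$ and lower semicontinuous $w\ge0$,*
$$\sum_{|J|=k}\mathbb E\big[w\det\Gamma_J\,|\partial_Jh(G)|\big]\le e^3\,\mathbb E(\Lambda^kw)^\sharp.$$

*Proof.* Let $\varphi$ be the density of $\omega$. By the coarea formula, the left side is the average over $b'=b+U$ of the sum of surface integrals $\sum_J\int_{S_J}w\sqrt{\det\Gamma_J}\,\varphi$, where
$$S_J=\{G_j=b'_j\ (j\in J),\ \ G_j<b'_j\ (j\notin J),\ \ \det\Gamma_J>0\}.$$
Fix $b'$. For $\omega\in S_J$ and $\alpha\in(0,1/\Lambda(\omega))^J$, put $v=\sum_J\alpha_j\nabla G_j(\omega)$ and $B=\sum_J\alpha_j\nabla^2G_j$. Then $|v|\le1$ and $|B|\le1/2$.

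If $G(\omega')\le b'$, then
$$0\ge\sum_J\alpha_j(G_j(\omega')-G_j(\omega))\ge\langle v,\omega'-\omega\rangle-\tfrac14|\omega'-\omega|^2.$$
Hence $|\omega+v-\omega'|^2\ge|v|^2+\frac12|\omega'-\omega|^2$, and $\omega$ is the unique point of $\{G\le b'\}$ nearest to $\omega+v$. So $\omega+v$ determines $\omega$, then $J$, then $\alpha$. That is, the map $(J,\omega,\alpha)\mapsto\omega+v$ is injective.

Its Jacobian is $\sqrt{\det\Gamma_J}\,\det(I+B_T)$, where $B_T$ is the compression of $B$ to the tangent space of $S_J$. We have
$$\log\det(I+B_T)\ge\operatorname{tr}B_T-|B|^2\ge\operatorname{tr}B-\tfrac54,\qquad\operatorname{tr}B-\langle\omega,v\rangle=-\sum_J\alpha_j\nabla^*\nabla G_j\ge-1.$$
Therefore $\varphi(\omega+v)\det(I+B_T)\ge e^{-3}\varphi(\omega)$. Also $(\Lambda^kw)^\sharp(\omega+v)\ge(\Lambda^kw)(\omega)$, and $\alpha$ ranges over a set of volume $\Lambda(\omega)^{-k}$. The area formula gives the result. ∎

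**Lemma 9.** *Let $\Sigma$ be a $d\times d$ correlation matrix, $F=(F(A_j))_{j\le d}$ and $L=\log(ed)$. Let $\epsilon>0$. Suppose that, for every $u$ with at most two nonzero entries, $A_u=\sum_ju_jA_j$ satisfies*
$$\|A_u\|^2\le\epsilon^2u^\top\Sigma u,\qquad\big|2|A_u|^2-u^\top\Sigma u\big|\le\epsilon\,u^\top\Sigma u. \tag{7}$$
*Then, for every random vector $T$ and continuous $W=W(\xi)\ge0$,*
$$d_R(T,\mathcal N(0,\Sigma))\le C\epsilon L^{3/2}+C\sqrt L\,\|W^\sharp\|_2+\mathbb P(|T-F|_\infty>W).$$

*Proof.* We may assume $\epsilon L^{3/2}\le1$. Replacing $(T,F)$ by $((T,-T),(F,-F))$ preserves (7), so it suffices to treat the sets $\{y\le b\}$. Let $Z\sim\mathcal N(0,\Sigma)$ be a linear function of an independent standard Gaussian vector $\zeta$. For $t\in[\epsilon,\pi/2]$, put
$$\omega=(\xi,\zeta),\qquad G=F\cos t+Z\sin t,\qquad\tau_{jk}=2\langle A_j\xi,A_k\xi\rangle,\qquad M=\tau-\Sigma.$$
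Lemma 8 applies, with $\Gamma=2\tau\cos^2t+\Sigma\sin^2t$.

*Step 1: moment bounds.* If $u$ lies in a coordinate plane and $u^\top\Sigma u=0$, then $A_u=0$ and $Mu=0$. In each coordinate plane, choose a $\Sigma$-orthonormal basis modulo such vectors. Let $D$ be twice the maximum of $|u^\top Mu'|$, over all planes and all $u,u'$ in the basis of that plane.

By (7), $u^\top Mu'=F(A_uA_{u'}+A_{u'}A_u)+O(\epsilon)$. The matrix here has Hilbert–Schmidt norm at most $2\epsilon$ and operator norm at most $2\epsilon^2$.

Put $\mu=1+32\epsilon^{-2}D^3$. For every $u$ with at most two nonzero entries,
$$|u^\top Mu|\le D\,u^\top\Sigma u,\qquad u^\top\Sigma u\le\mu\,u^\top\Gamma u. \tag{8}$$
For the second inequality, use $u^\top\Gamma u\ge u^\top\Sigma u$ if $D\le1/2$, and $\Gamma\ge\epsilon^2\Sigma/4$ otherwise. Also $\Lambda\le C(1+D+|F|_\infty+|Z|_\infty)$. By (3), for each fixed $r$,
$$\|D^\sharp\|_r\le C_r\epsilon\sqrt L,\qquad\|\mu^\sharp\|_r\le C_r,\qquad\|\Lambda^\sharp\|_r\le C_r\sqrt L. \tag{9}$$

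*Step 2: interpolation.* Integration by parts gives
$$\frac d{dt}\mathbb Eh(G)=-\sin t\cos t\sum_{j,k}\mathbb E[M_{jk}\partial_{jk}h(G)].$$
To remove the diagonal terms, let $v_j=(M_{jj}/\Gamma_{jj})\nabla G_j$ and use $\mathbb E\langle v_j,\nabla(\partial_jh(G))\rangle=\mathbb E[\partial_jh(G)\nabla^*v_j]$. The sum becomes
$$\sum_j\mathbb E[\partial_jh(G)\nabla^*v_j]+\sum_{j<k}\mathbb E[c_{jk}\partial_{jk}h(G)],\qquad c_{jk}=2M_{jk}-\Gamma_{jk}\Big(\frac{M_{jj}}{\Gamma_{jj}}+\frac{M_{kk}}{\Gamma_{kk}}\Big).$$

We have $\Gamma_{jj}=1+\cos^2t+2M_{jj}\cos^2t\ge1/\mu$ and $|\langle\nabla M_{jj},\nabla G_j\rangle|\le8|\xi^\top A_j^3\xi|\le4\epsilon(1+D)$. Hence
$$|\nabla^*v_j|\le\big(\mu D\Lambda+8\epsilon\mu^2(1+D)\big)\,\mu\,\Gamma_{jj}.$$

Next, with $\mathbf e_j$ the coordinate vectors, put $u_\pm=\mathbf e_j/\sqrt{\Gamma_{jj}}\pm \mathbf e_k/\sqrt{\Gamma_{kk}}$ and $r=\Gamma_{jk}/\sqrt{\Gamma_{jj}\Gamma_{kk}}$. Then
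$$c_{jk}=\tfrac12\sqrt{\Gamma_{jj}\Gamma_{kk}}\,\big\{(1-r)u_+^\top Mu_+-(1+r)u_-^\top Mu_-\big\}.$$
By (8), $|u_\pm^\top Mu_\pm|\le2D\mu(1\pm r)$. Therefore $|c_{jk}|\le2D\mu^2\det\Gamma_{\{j,k\}}$.

Lemma 8, (9) and Hölder's inequality now give $|\frac d{dt}\mathbb Eh(G)|\le C\epsilon L^{3/2}$. Integrate in $t$ and let $\varsigma\to0$. At $t=\epsilon$ we obtain
$$|\mathbb P(G\le b)-\mathbb P(Z\le b)|\le C\epsilon L^{3/2}.$$

*Step 3: the remainder.* Keep $t=\epsilon$ and put $\varrho=W+\epsilon(|F|_\infty+|Z|_\infty)$. On $\{|T-F|_\infty\le W\}$, the indicators of $\{T\le b\}$ and $\{G\le b\}$ both lie between those of $\{G\le b-\varrho\mathbf1\}$ and $\{G\le b+\varrho\mathbf1\}$. By Lemma 8 with $w=\mu\mathbf 1_{|r|<\varrho}$,
$$\mathbb E[h(G-\varrho\mathbf1)-h(G+\varrho\mathbf1)]=\int_{\mathbb R}\sum_j\mathbb E\big[\mathbf 1_{|r|<\varrho}|\partial_jh(G-r\mathbf1)|\big]dr\le2e^3\,\mathbb E[\Lambda^\sharp\mu^\sharp\varrho^\sharp].$$
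This is at most $C\sqrt L\,(\|W^\sharp\|_2+\epsilon\sqrt L)$. Let $\varsigma\to0$. ∎

Now let $\theta\in\Theta_p$. We may assume $\log^3p\le n$. By (3), $\|Y^\sharp\|_4\le C\sqrt{\log p}$ and $\mathbb P(Y>c\sqrt n)\le C\log p/n$. At the cost of this probability, we discard the trivial coordinates.

For the others, let $s_k^2=v(\nabla g_k(\gamma_k))$ be the asymptotic variance, and put
$$T_k=\sqrt n(\hat\theta_k-\theta_k)/s_k,\qquad A_k=A(\nabla g_k(\gamma_k))/s_k.$$
Let $\Sigma$ be the correlation matrix of these coordinates of $Z_\theta$. Since $s_k\asymp|\nabla g_k(\gamma_k)|$, Lemma 5 gives $|T-F|_\infty\le W:=CY^2/\sqrt n$ on $\{Y\le c\sqrt n\}$.

Any two coordinates involve at most four components of $x$. By Proposition 1(i), the filtered versions of these components are fixed linear combinations of those of one regular process $z$. Linear changes of components preserve symmetric and antisymmetric blocks. Hence $A_u=A(K)$ and $u^\top\Sigma u=v(K)$ for some $K$ associated with $z$.

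Lemma 4 gives (7) with $\epsilon=C/\sqrt n$. Rescaling coordinates preserves rectangles, so Lemma 9 completes the proof. ∎

### 6.5 Proof of Theorem 3(ii): lower bound

We use Cramér's exponential change of measure [9].

*One pair.* In (5), take independent Brownian motions $U,V$, normalized as there, and $\kappa^2=1/3$. Then $\rho_{12}=1/2$. Put
$$d=\tfrac12(P'_{m_0}-P_{m_0}),\qquad e=\tfrac12(P_{m_0}+P'_{m_0})-1.$$
At $X=0$ we have $\hat H_1=\hat H_2$ and $\hat\rho_{12}=(3P_{m_0}-P'_{m_0})/(3P_{m_0}+P'_{m_0})$. As $\hat\rho_{12}$ is even in $X$, near the mean we get
$$\tfrac43(\rho_{12}-\hat\rho_{12})=\frac d{1+e-d/2}+O(|X|^2).$$

Let $s^2=\lim n\operatorname{var}d\asymp1$, and put
$$T=\frac{4\sqrt n}{3s}(\rho_{12}-\hat\rho_{12}),\qquad F=\frac d{\sqrt{\operatorname{var}d}}=F(A),\qquad Y'=\sqrt n(|e|+|X|).$$
When $\mathbf C(U,V)$ is within distance $c$ of its mean,
$$T=F+\frac{sF^2}{2\sqrt n}+O\Big(\frac{(1+|F|)(1+Y')^2}{\sqrt n}+\frac{|F|^3}n\Big). \tag{10}$$
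Exchanging $U$ and $V$ changes the sign of $F$ and fixes $e$ and $X$. So $F$ is uncorrelated with $e$ and $X$, and the spectrum of $A$ is symmetric.

Let $1\le u\le n^{1/6}$. Taking the product over the positive eigenvalues of $A$,
$$\mathbb E\exp(uF)=\prod_{\lambda>0}(1-4u^2\lambda^2)^{-1/2}\ge\exp(u^2/2).$$
Let $\mathbb P_u$ have density proportional to $\exp(uF)$. Under $\mathbb P_u$, the vector $\xi$ is centered Gaussian with covariance $(I-2uA)^{-1}$. Expand this matrix, using $\|A\|\le C/\sqrt n$ and $\operatorname{tr}A^3=0$. For any symmetric $B$, this gives
$$\mathbb E_uF(B)=u\operatorname{cov}(F,F(B))+O(u^2|B|/\sqrt n),$$
$$\mathbb E_uF=u+O(u^3/n),\qquad\operatorname{var}_uF=1+O(u/\sqrt n).$$

Put $\tilde Y=\sqrt n\,|\mathbf C(U,V)-\mathbb E_u\mathbf C(U,V)|$, $N=F-u$ and $b=su^2/(2\sqrt n)$. The preceding estimates give $|N|+Y'\le C(1+\tilde Y)$.

Let $N_1=\min(N,T-u-b)$. By (10), on $\{\tilde Y\le c\sqrt n\}$ both $N$ and $N_1$ are within $Cu(1+\tilde Y)^2/\sqrt n$ of $F-\mathbb E_uF$. Apply Lemma 9 in dimension one under $\mathbb P_u$. It shows that the distribution functions of $N$ and $N_1$ are within $Cu/\sqrt n$ of the standard normal one. Since $N_1\le N$,
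$$\mathbb P_u(N>-b,\ T\le u)=\mathbb P_u(N>-b)-\mathbb P_u(N_1>-b)\le Cu/\sqrt n.$$

The function $y\mapsto\exp(-uy)\mathbf 1_{y>-b}$ has variation at most $C$, because $ub\le C$. Write $\varphi$ and $\bar\Phi$ for the normal density and tail. Then
$$\mathbb P(T>u)\ge\exp(-u^2/2)\,\mathbb E_u[\exp(-uN);\,T>u]\ge\bar\Phi(u-b)-Cu\varphi(u)/\sqrt n.$$
Now $\bar\Phi(u-b)\ge\bar\Phi(u)+b\varphi(u)$ and $\varphi(u)\ge u\bar\Phi(u)$. So there are constants $u_0\ge1$ and $c_1\in(0,1]$ such that
$$\mathbb P(T>u)\ge\bar\Phi(u)\big(1+c_1u^3/\sqrt n\big)\qquad(u_0\le u\le n^{1/6}). \tag{11}$$

*Many pairs.* Define $u_k$ by $k\bar\Phi(u_k)=\bar\Phi(u_0)$, so that $u_k\asymp\sqrt{\log2k}$. Take the largest $k\le p/2$ with $u_k\le n^{1/6}$. Then $u_k\ge c\min(\sqrt{\log p},n^{1/6})$.

Let $x$ consist of $k$ independent copies of the pair, completed by independent Brownian motions. Consider the rectangle on which all $k$ copies of $T$ are at most $u_k$. Put $t=\bar\Phi(u_k)$ and $\vartheta=c_1u_k^3/\sqrt n\le1$. By (11), the Gaussian probability of this rectangle exceeds its true probability by at least
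$$(1-t)^k-(1-t-t\vartheta)^k\ge kt\vartheta(1-2kt)\ge c\vartheta.$$
This is the required bound. ∎

### 6.6 Proof of Theorem 3(i): lower bound

The model just used belongs to $\Theta_p^\circ$, which settles $p\le3$. For $p\ge4$, take independent standard Brownian motions, so that $Q=I$. We use the signed triangles of [6], with a truncation to obtain the exact order.

Let $k$ be the largest integer with $k\le p/2$ and $k^3\le c_2n$, where the small constant $c_2$ is chosen below. For $n\ge n_0$ we have $k\geq2$. Put $\vartheta=\sqrt{k^3/n}$ and $\varepsilon_{ij}=\operatorname{sign}C_{ij}^{m_0}$ for $i<j\le2k$.

By Proposition 2 applied to these $2k$ components, the $\varepsilon_{ij}$ are the signs of the $\hat\rho_{ij}$ outside an event of probability $Ce^{-cn}$. The corresponding coordinates of $Z_\theta$ have independent fair signs. It therefore suffices to show that the total variation distance $\Delta$ between $(\varepsilon_{ij})$ and independent fair signs is at least $c\vartheta$.

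Let $\xi_i\in\mathbb R^n$ collect the increments of $x_i$. Then $\varepsilon_{ij}=\operatorname{sign}(\xi_i^\top B\xi_j)$, where $B\ge0$, $\|B\|\le C$ and $\operatorname{tr}B\asymp n$. Consequently $\operatorname{tr}B^2\asymp\operatorname{tr}B^3\asymp n$.

Condition on $\mathcal X=(\xi_1,\dots,\xi_k)$. The columns $(\varepsilon_{ij})_{i\le k}$, for $k<j\le2k$, are the signs of independent $\mathcal N(0,R)$ vectors, where
$$R_{ii'}=\frac{\xi_i^\top B^2\xi_{i'}}{|B\xi_i|\,|B\xi_{i'}|}.$$
Let $\mathbb P'$ be the law obtained by replacing these columns with independent fair signs. Put
$$S=k^{-3/2}\sum_{i<i'\le k<j\le2k}\varepsilon_{ii'}\varepsilon_{ij}\varepsilon_{i'j},\qquad D^2=k|R-I|^2.$$
The laws of $S$ under $\mathbb P$ and $\mathbb P'$ are each within $\Delta$ of its law for independent fair signs. Moreover,
$$m:=\mathbb E[S\mid\mathcal X]=\frac2{\pi\sqrt k}\sum_{i<i'\le k}\varepsilon_{ii'}\arcsin R_{ii'},\qquad|m|\le D.$$

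By Chebyshev's inequality, $|B\xi_i|^2\ge\frac12\operatorname{tr}B^2$ outside an event of probability $C/n$. Hence $\mathbb ER_{12}^2\le C/n$. The variable $\sqrt n\,(\arcsin R_{12}-\xi_1^\top B^2\xi_2/\operatorname{tr}B^2)$ tends to zero in probability and is bounded in $L^2$, so it tends to zero in $L^1$. Conditioning on $\xi_1$ gives
$$\mathbb E[\varepsilon_{12}\,\xi_1^\top B^2\xi_2]=\sqrt{2/\pi}\ \mathbb E\frac{\xi_1^\top B^3\xi_1}{|B\xi_1|}\ge c\sqrt n.$$
Together these facts give
$$\mathbb Em\ge c\vartheta,\qquad\mathbb ED^2\le C\vartheta^2. \tag{12}$$

Let $S_b$ be $S$ clipped to $[-b,b]$, with $b\ge1$. Under $\mathbb P'$ and given $\mathcal X$, $S$ is a centered Rademacher polynomial of degree two with variance at most one. Its fourth moment is bounded by hypercontractivity. Hence $\mathbb E'[(S-S_b)^2\mid\mathcal X]\le C/b^2$.

If $D^2\le1/2$, the conditional $\chi^2$ divergence of the columns under $\mathbb P$ from those under $\mathbb P'$ is at most that of the underlying Gaussian vectors, namely
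$$\det\big(I-(R-I)^2\big)^{-k/2}-1\le2D^2.$$
Use Cauchy–Schwarz in this case, and the bounds $|S_b|\le b$ and $|m|\le D$ when $D^2>1/2$. In both cases,
$$\mathbb E[S_b\mid\mathcal X]-\mathbb E'[S_b\mid\mathcal X]\ge m-CD/b-6bD^2.$$
Taking expectations and using (12),
$$4b\Delta\ge c\vartheta-C\vartheta/b-Cb\vartheta^2.$$
Choose first $b$ large, then $c_2$ small. This gives $\Delta\ge c\vartheta\ge c\min\{1,\sqrt{p^3/n}\}$. ∎
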